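\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\DL}{\textit{DL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\Rsd}{R_{\mathit{sd}}}
\newcommand{\non}{{\sim}}
\newcommand{\PD}{{+}\Delta}
\newcommand{\MD}{{-}\Delta}
\newcommand{\pd}{{+}\partial}
\newcommand{\md}{{-}\partial}
\newcommand{\ent}{\models_{\DL}}

\begin{document}
\pagestyle{headings}

\title{A Short Completeness Proof\\ for Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Maher showed that the defeasible logic \DL\ is sound and complete, on finite
propositional theories, for a semantics of partial models. His proof passes
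through a metaprogram and Kunen's theorem on logic programs. We give a short,
self-contained proof, based on the observation that every set of conclusions
closed under the inference rules contains a model. Together with first-order
compactness, the same observation yields the theorem for finite sets of rule
schemas with constraints over any domain, where provability means membership
in a finite stage of the bottom-up proof system.
\end{abstract}

\section{Introduction}

Defeasible logic, due to Nute \cite{Nute}, reasons with rules that may be
overridden by other rules. Its derivations establish both that literals can be
proved and that literals cannot be proved. We are concerned with the version
\DL\ formulated by Billington \cite{Billington}.

Maher \cite{Maher} gave \DL\ a model theory, and showed that a conclusion is
provable from a finite propositional theory exactly when it holds in all
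models. The proof of completeness, which is given there in outline, has three
parts. Derivations are matched with the computations of a metaprogram
\cite{MG99}. Kunen's theorem \cite{Kunen} matches these computations with truth
in 3-valued models. Finally, each domain is enlarged by terms representing
literals, so that models of the metaprogram can be compared with models of the
theory. An extension to infinite domains and constraints is also sketched,
using Stuckey's generalization \cite{Stuckey} of Kunen's theorem.

The closest earlier work suggests a shorter route. Maher and Governatori
\cite{MG99} turned the inference rules into a monotonic operator. For finite
propositional theories, its finite iterates exhaust its least fixpoint and
consist of precisely the provable conclusions; this is proved, tag by tag and
with an induction in each direction, in
\cite[Proposition~2.2 and Theorem~2.2]{Embed}. Billington \cite{Billington}
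showed that \DL\ is coherent: it never proves a conclusion together with its
opposite. A canonical model can be assembled from these results, although we
have not seen that done in print. We take the operator from this work, but we
use none of these results.

Over an infinite domain that route fails, since the union of the finite
iterates need not be a fixpoint. Kunen's theorem deals with this difficulty.
The model-theoretic proofs of it known to us \cite{Kunen,Doets} pass to an
ultrapower or a saturated structure, and show that there the iteration does
stop after $\omega$ steps.

In this paper we avoid building a model by iteration. We show that every set of
conclusions closed under the inference rules contains a model. Coherence needs
no induction: it follows in one line from the symmetry between the positive and
negative inference rules. For finite propositional theories, it only remains to
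notice that the provable conclusions form a closed set. For finite sets of rule
schemas over an arbitrary domain, compactness supplies a closed set omitting
any conclusion that the finite iterates do not establish. No metaprogram,
enlarged signature of terms, or saturated structure is involved. The only
result we assume is the compactness theorem, and only in
Section~\ref{sec:fo}.

The individual devices are old. The fixpoint argument is that of Knaster and
Tarski \cite{Tarski}. The symmetry is the Principle of Strong Negation of
Antoniou et al.\ \cite{ABGM}, and we exploit it as Fitting exploits conflation
in bilattices \cite{Fitting}. Using compactness to turn long finite sequences
into an infinite sequence that runs backwards is familiar from the proof of
Lindstr\"om's theorem \cite{EFT}. Our contribution is the proof obtained by
combining them.

The next two sections recall \DL\ and its models, and establish soundness.
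Section~\ref{sec:complete} proves completeness. Section~\ref{sec:other} treats
non-propositional theories and variants of the logic.

\section{The Defeasible Logic \DL}\label{sec:DL}

Let $\Sigma$ be a signature of pre-defined symbols, and $\Pi$ a separate set of
predicate symbols. A {\em literal} is $p(t_1,\dots,t_n)$ or
$\neg p(t_1,\dots,t_n)$, with $p\in\Pi$ and $\Sigma$-terms $t_i$. The
complement of a literal $q$ is written $\non q$. A {\em rule} $r$ has a label,
a finite set $A(r)$ of literals as antecedent, and a literal as head. It is
either strict ($\rightarrow$), defeasible ($\Rightarrow$), or a defeater
($\leadsto$).

A {\em defeasible theory} $\T=(F,R,>)$ consists of a finite set $F$ of
literals, a finite set $R$ of rules, and an acyclic relation $>$ on labels.
(Acyclicity will play no role.) We write $R[q]$ for the rules with head $q$,
$R_s[q]$ for the strict ones among them, and $\Rsd[q]$ for those that are
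strict or defeasible.

Until Section~\ref{sec:other} we work in the {\em propositional} setting of
\cite{Maher}: $\Sigma$ has only constants and $=$, and facts and rules are
variable-free. When there are finitely many constants we also allow schemas,
each standing for its finitely many instances, which inherit its label. The
Herbrand domain of $\Sigma$ is denoted by $\Hb$.

A {\em conclusion} is one of $\PD q$, $\MD q$, $\pd q$, $\md q$, for a
variable-free literal $q$. The letters $\Delta$ and $\partial$ refer to
definite and defeasible provability, and the signs to success and failure. The
{\em opposite} $\bar c$ of a conclusion $c$ is obtained by changing this sign.

Each conclusion has a {\em condition}, which is a statement about a set $X$ of
conclusions. Within a condition, a conclusion $e$ abbreviates $e\in X$, and for
$d\in\{\Delta,\partial\}$
\begin{align*}
{+}d\,A(r) &\quad\text{abbreviates}\quad \forall a\in A(r):\ {+}d\,a\in X,\\
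{-}d\,A(r) &\quad\text{abbreviates}\quad \exists a\in A(r):\ {-}d\,a\in X.
\end{align*}
The conditions are the following.
\begin{align}
\PD q:\quad & q\in F\ \vee\ \exists r\in R_s[q]\ \PD A(r) \label{c1}\\
\MD q:\quad & q\notin F\ \wedge\ \forall r\in R_s[q]\ \MD A(r) \label{c2}\\[1ex]
\pd q:\quad & \PD q\ \vee\ \Bigl[\bigl(\exists r\in\Rsd[q]\ \pd A(r)\bigr)
   \ \wedge\ \MD\non q\ \wedge \notag\\
 &\quad \forall s\in R[\non q]\ \bigl(\md A(s)\ \vee\
   \exists t\in\Rsd[q]\ (\pd A(t)\wedge t>s)\bigr)\Bigr] \label{c3}\\[1ex]
\md q:\quad & \MD q\ \wedge\ \Bigl[\bigl(\forall r\in\Rsd[q]\ \md A(r)\bigr)
   \ \vee\ \PD\non q\ \vee \notag\\
 &\quad \exists s\in R[\non q]\ \bigl(\pd A(s)\ \wedge\
   \forall t\in\Rsd[q]\ (\md A(t)\vee t\not>s)\bigr)\Bigr] \label{c4}
\end{align}

Let $\Phi(X)$ be the set of conclusions whose conditions are true of $X$.
Membership in $X$ is never negated in a condition, so $\Phi$ is
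{\em monotonic}: $X\subseteq Y$ implies $\Phi(X)\subseteq\Phi(Y)$.

A {\em derivation} is a finite sequence $c_1,\dots,c_n$ such that
$c_i\in\Phi(\{c_1,\dots,c_{i-1}\})$ for each $i$. This restates the four
inference rules of \DL. We write $\T\vdash c$, and call $c$ {\em provable}, if
some derivation ends with $c$.

\section{The Model-Theoretic Semantics}\label{sec:models}

A {\em domain} is a $\Sigma$-structure $\D$ in which $=$ is identity. Let
$B_\D$ be the set of literals whose arguments are elements of $\D$. Facts and
rules are interpreted in $\D$ by assigning elements to their variables, if any,
in all possible ways and evaluating their terms. Conditions
(\ref{c1})--(\ref{c4}) then make sense for $q\in B_\D$, and define a monotonic
operator $\Phi_\D$ on sets of conclusions over $B_\D$. In particular,
$\Phi=\Phi_\Hb$.

\begin{definition}[\cite{Maher}]
A {\em $\D$-interpretation} $\I$ is a pair of partial functions
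$\I_\Delta,\I_\partial$ from $B_\D$ to $\{\True,\False\}$ such that
$\I_\Delta(q)=\True$ implies $\I_\partial(q)=\True$, and
$\I_\partial(q)=\False$ implies $\I_\Delta(q)=\False$.
For $d\in\{\Delta,\partial\}$, the value $\I_d(A(r))$ is $\True$ if all members
of $A(r)$ have value $\True$, is $\False$ if some member has value $\False$,
and is undefined otherwise.

For a literal or antecedent $y$, say that ${+}d\,y$ {\em holds} in $\I$ if
$\I_d(y)=\True$, and that ${-}d\,y$ {\em holds} in $\I$ if $\I_d(y)=\False$.
Then $\I$ is a {\em $\D$-model} of $\T$ if each conclusion over $B_\D$ holds in
$\I$ exactly when its condition, read in this way, is true.
\end{definition}

Let $\Th(\D)$ be the first-order theory of $\D$. We write
$\Th(\D),\T\ent c$ if $c$ holds in every $\E$-model of $\T$, for every domain
$\E$ that satisfies $\Th(\D)$.

It is convenient to identify an interpretation with the set of conclusions that
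hold in it. Call a set $X$ of conclusions over $B_\D$ {\em coherent} if it
contains no pair $c,\bar c$, and {\em closed} if $\Phi_\D(X)\subseteq X$.

\begin{lemma}\label{lem:models}
The $\D$-models of $\T$ are the coherent sets $X$ with $\Phi_\D(X)=X$.
\end{lemma}
\begin{proof}
Pairs of partial functions correspond exactly to coherent sets $X$. Under this
correspondence the two readings of ${\pm}d\,A(r)$ agree, so the requirement on
a model is $X=\Phi_\D(X)$. This equation implies the two requirements on an
interpretation: if $\PD q\in X$ then $\pd q\in\Phi_\D(X)$ by (\ref{c3}), and if
$\md q\in\Phi_\D(X)$ then $\MD q\in X$ by (\ref{c4}). \qed
\end{proof}

\begin{theorem}\label{thm:sound}
Let $\T$ be a finite propositional theory. If $\T\vdash c$ then
$\Th(\Hb),\T\ent c$.
\end{theorem}
\begin{proof}
Let $\D$ satisfy $\Th(\Hb)$. Distinct constants denote distinct elements, so we
may regard $\Hb$ as part of $\D$. If there are finitely many constants then
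$\Th(\Hb)$ says that there are no other elements. Hence the interpreted facts
and rules are just those of $\T$, and a conclusion over $B_\Hb$ has the same
condition over $\D$ as over $\Hb$.

Let $X$ be a $\D$-model and $c_1,\dots,c_n$ a derivation. If
$c_1,\dots,c_{i-1}\in X$ then
$c_i\in\Phi_\D(\{c_1,\dots,c_{i-1}\})\subseteq\Phi_\D(X)=X$.
By induction, $c_n\in X$. \qed
\end{proof}

\section{Completeness}\label{sec:complete}

For any set $X$ of conclusions over $B_\D$, coherent or not, let
\[ X^*=\{c \mid \bar c\notin X\}. \]
Thus $X$ is coherent iff $X\subseteq X^*$. In this notation the Principle of
Strong Negation becomes an equation. The next two lemmas hold over any domain
$\D$ and, like Lemma~\ref{lem:models}, do not require the sets of interpreted
facts and rules to be finite.

\begin{lemma}\label{lem:dual}
$\Phi_\D(X^*)=\Phi_\D(X)^*$.
\end{lemma}
\begin{proof}
A conclusion is in $X^*$ iff its opposite is not in $X$. Consequently
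${\pm}d\,A(r)$ is true of $X^*$ iff ${\mp}d\,A(r)$ is false of $X$. Now
(\ref{c1}) and (\ref{c2}) are obtained from one another by exchanging $\wedge$
with $\vee$, $\forall$ with $\exists$, $+$ with $-$, $q\in F$ with $q\notin F$,
and $>$ with $\not>$. So are (\ref{c3}) and (\ref{c4}). By De Morgan's laws,
the condition for $c$ is true of $X^*$ iff the condition for $\bar c$ is false
of $X$. That is, $c\in\Phi_\D(X^*)$ iff $\bar c\notin\Phi_\D(X)$. \qed
\end{proof}

\begin{lemma}\label{lem:key}
Every closed set of conclusions over $B_\D$ contains a $\D$-model of $\T$.
\end{lemma}
\begin{proof}
Let $L$ be the intersection of all closed sets. For each closed $X$ we have
$\Phi_\D(L)\subseteq\Phi_\D(X)\subseteq X$, so $\Phi_\D(L)\subseteq L$. By
monotonicity $\Phi_\D(L)$ is then closed, so $L\subseteq\Phi_\D(L)$. Thus
$\Phi_\D(L)=L$.

By Lemma~\ref{lem:dual}, $\Phi_\D(L^*)=L^*$. Hence $L^*$ is closed, so
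$L\subseteq L^*$, which says that $L$ is coherent. By Lemma~\ref{lem:models},
$L$ is a model. \qed
\end{proof}

We can now prove the main theorem of \cite{Maher}.

\begin{theorem}\label{thm:main}
Let $\T$ be a finite propositional theory over $\Sigma$, with Herbrand domain
$\Hb$, and let $c$ be a conclusion. Then
\[ \T\vdash c \quad\text{iff}\quad \Th(\Hb),\T\ent c. \]
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. For the other, let $C$ be the set of
provable conclusions, and let $e\in\Phi(C)$. The condition for $e$ mentions
only finitely many conclusions. Concatenate derivations of those that lie in
$C$, and append $e$. By monotonicity the result is a derivation, so $e\in C$.

Thus $C$ is closed, and by Lemma~\ref{lem:key} it contains an $\Hb$-model. If
$\Th(\Hb),\T\ent c$ then $c$ belongs to this model, and hence to $C$. \qed
\end{proof}

\section{Other Defeasible Logics}\label{sec:other}

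Lemma~\ref{lem:key} reduces completeness to finding a closed set that omits a
given unprovable conclusion. We first do this without the restriction to
propositional theories, and then consider other inference rules.

\subsection{Non-Propositional Defeasible Logic}\label{sec:fo}

Let $\Sigma$ now be arbitrary, and let $F$ and $R$ be finite sets of schemas.
Each schema may carry a {\em constraint}, which is a first-order
$\Sigma$-formula. Its instances over a domain are given by the assignments that
satisfy the constraint there, and they inherit its label. The operator
$\Phi_\D$ and the $\D$-models are defined from these instances as before, and
Lemmas~\ref{lem:models}--\ref{lem:key} apply unchanged. We also allow the
conclusion $c$ under consideration to have variables and a constraint. It
{\em holds} in a set $X$ if all its instances belong to $X$.

A condition may now mention infinitely many conclusions, so finite derivations
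no longer suffice. As proposed in \cite{Maher}, we replace them by the
bottom-up system of \cite{MG99}, which applies the inference rules in
parallel.\footnote{As printed in \cite{Embed}, the bottom-up operator lets $t$
range over $R[q]$. We keep $\Rsd[q]$, in agreement with the inference rules and
the definition of model. That operator also retains earlier $\MD$ conclusions,
which has no effect because the stages increase.}
Define the {\em stages}
\[ S_0^\D=\emptyset,\qquad S_{n+1}^\D=\Phi_\D(S_n^\D), \]
and write $\T\vdash_\D c$ if $c$ holds in $S_n^\D$ for some finite $n$.

\begin{example}
Let $\Sigma$ consist of $0$, a unary function symbol $f$, and $=$. Let $\T$
have just the rules $p(x)\rightarrow p(f(x))$ and $p(x)\rightarrow g$. Over
$\Hb$, the conclusion $\MD p(f^m(0))$ is in $S_n^\Hb$ iff $m<n$. Hence $\MD g$
is in no stage, although it is in every closed set. A model that omits $\MD g$
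must therefore have a domain other than $\Hb$.
\end{example}

We obtain such domains from the compactness theorem: a set of first-order
sentences with equality has a model if each of its finite subsets has one
\cite{EFT}.

\begin{theorem}\label{thm:fo}
Let $\T$ be a theory given by finitely many schemas with constraints, let $\D$
be any domain, and let $c$ be a conclusion, possibly with variables and a
constraint. Then
\[ \T\vdash_\D c \quad\text{iff}\quad \Th(\D),\T\ent c. \]
\end{theorem}
\begin{proof}
Regard a set $X$ of conclusions as a family of relations on the domain, one for
each of the four tags and each $p$ or $\neg p$ with $p\in\Pi$. Each condition
is then a first-order formula in $\Sigma$, these relations, and the arguments
of $q$, and the formula is the same for all domains. Indeed, a quantifier over
the rules for $q$ or $\non q$ becomes a finite disjunction or conjunction over
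schemas, followed by quantifiers over the variables of the schema. These are
restricted by its constraint and by equations matching its head with the
literal. The statement $q\in F$ is treated likewise, antecedents are finite,
and $t>s$ depends only on the schemas. So ``$c$ holds in $X$'' is a first-order
sentence, and ``$\Phi(X)\subseteq Y$'' is a set of first-order sentences, one
for each relation of $Y$.

{\em Soundness.} Starting from {\em false} and substituting these formulas into
themselves $n$ times, we obtain $\Sigma$-formulas that define $S_n^\E$ in every
domain $\E$. Hence, if $c$ holds in $S_n^\D$ and $\E$ satisfies $\Th(\D)$, then
$c$ holds in $S_n^\E$. Every $\E$-model contains $S_n^\E$, by monotonicity and
induction on $n$.

{\em Completeness.} Suppose that $c$ holds in no $S_n^\D$. Take disjoint
families $Y_0,Y_1,\dots$ of new relation symbols, and consider the sentences
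\[
\Th(\D),\qquad \text{$c$ does not hold in $Y_0$},\qquad
\Phi(Y_{k+1})\subseteq Y_k\quad(k=0,1,2,\dots).
\]
Any finite subset uses the inclusions only for $k<n$, for some $n$. It is
satisfied in $\D$ by listing the stages backwards: $Y_k=S_{n-k}^\D$ for
$k\le n$. By compactness, all the sentences are satisfied by some domain $\E$
and sets $Y_k$ of conclusions over $B_\E$.

Put $Y=\bigcap_k Y_k$. Then
$\Phi_\E(Y)\subseteq\Phi_\E(Y_{k+1})\subseteq Y_k$ for every $k$, so $Y$ is
closed. By Lemma~\ref{lem:key}, $Y$ contains an $\E$-model of $\T$. This model
is contained in $Y_0$, so $c$ does not hold in it. \qed
\end{proof}

\subsection{Variants of \DL}

The proofs depend on the form of the conditions, and not on their details.
Consider a logic with finitely many pairs of opposite tags. Suppose that its
conditions are built from tagged occurrences of $q$, $\non q$ and antecedents,
and from the statements $q\in F$, $t>s$ and their negations, using $\wedge$,
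$\vee$ and quantifiers over the rules of given kinds for $q$ or $\non q$.
Suppose also that the conditions for opposite tags are related by the exchange
described in the proof of Lemma~\ref{lem:dual}. If we define the models of this
logic to be the coherent fixpoints of its operator, then
Theorems~\ref{thm:main} and~\ref{thm:fo} hold for it, with the same proofs.

We make no claim about variants in which failure is defined by the well-founded
or stable semantics.

\section{Conclusion}

Because the inference rules of \DL\ are monotonic and obey the Principle of
Strong Negation, every closed set of conclusions contains a model. Completeness
for finite propositional theories follows by concatenating derivations.
Completeness of the bottom-up system, for finitely many constrained schemas
over any domain, follows by one application of compactness.

\begin{thebibliography}{99}

\bibitem{ABGM}
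G. Antoniou, D. Billington, G. Governatori and M.J. Maher.
A flexible framework for defeasible logics.
{\em Proc. AAAI-2000}. arXiv:cs/0003013.

\bibitem{Embed}
G. Antoniou, D. Billington, G. Governatori and M.J. Maher.
Embedding defeasible logic into logic programming.
{\em Theory and Practice of Logic Programming} 6, 2006. arXiv:cs/0511055.

\bibitem{Billington}
D. Billington. Defeasible logic is stable.
{\em Journal of Logic and Computation} 3, 1993.

\bibitem{Doets}
K. Doets. {\em From Logic to Logic Programming}. MIT Press, 1994.

\bibitem{EFT}
H.-D. Ebbinghaus, J. Flum and W. Thomas.
{\em Mathematical Logic}, 2nd edition. Springer, 1994.

\bibitem{Fitting}
M. Fitting. Bilattices and the theory of truth.
{\em Journal of Philosophical Logic} 18, 225--256, 1989.

\bibitem{Kunen}
K. Kunen. Negation in logic programming.
{\em Journal of Logic Programming} 4, 289--308, 1987.

\bibitem{Maher}
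M.J. Maher. A model-theoretic semantics for defeasible logic.
{\em Proc. PCL 2002}. arXiv:cs/0207086.

\bibitem{MG99}
M.J. Maher and G. Governatori.
A semantic decomposition of defeasible logics. {\em Proc. AAAI-99}, 1999.

\bibitem{Nute}
D. Nute. Defeasible logic. In {\em Handbook of Logic in Artificial Intelligence
and Logic Programming}, Vol.~3, 353--395. Oxford University Press, 1994.

\bibitem{Stuckey}
P.J. Stuckey. Negation and constraint logic programming.
{\em Information and Computation} 118, 12--33, 1995.

\bibitem{Tarski}
A. Tarski. A lattice-theoretical fixpoint theorem and its applications.
{\em Pacific Journal of Mathematics} 5, 285--309, 1955.

\end{thebibliography}

\end{document}
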